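\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumptions}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{Sequential mixing bets:\\ Eliciting ambiguity without isolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixing bets reveal the belief interval of an ambiguity-averse agent who answers every bet in isolation. Isolation can be dropped if the bets are paid with decreasing probabilities and the agent learns after each answer whether it is paid. She may hedge across the bets that are still open, provided she disregards those that have been ruled out. With probability arbitrarily close to one, mixing then locates the belief interval at any stake for maxmin preferences, and at large stakes for a class that is characterized exactly. This class contains all variational preferences and the smooth preferences with rapidly decreasing marginal second-order utility. For maxmin agents, two questions recover the interval with probability $1-\eps$. If such agents may hedge naively and ignore small losses, no finite-stage mechanism improves on the accuracy of these questions by more than a constant factor.
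\end{abstract}

\section{Introduction}

An ambiguity-averse agent likes to split a bet between an event and its complement. Schmidt (2019) turned this into a method of measurement: the odds at which she splits reveal the probabilities that she considers. The method needs answers at several odds, and one answer is drawn for payment. The draw is itself a hedge (Raiffa, 1961), so an agent who takes it into account may have no reason to split any bet. Schmidt's results therefore assume that each bet is answered in isolation, and he names hedging as a major concern. This paper identifies the belief interval without isolation, determines the preferences for which this works, and quantifies the cost.

\subsection{The Belief Interval and Mixing Bets}

Let $E$ be an event. An act $f=(f(E),f(E^c))$ gives the probability of winning a fixed prize in each state. The utility $t>0$ of the prize, relative to no prize, is the \emph{stake}. In a mixing bet with odds $q\in(0,1)$ and \emph{price} $r=1-q$, the agent chooses $x\in[0,1]$ and obtains
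$$l_{x,r}=\big(xq,\;(1-x)r\big).$$
She \emph{mixes} if $0<x<1$. Her \emph{belief interval} $B=[a,b]$ is the range of probabilities of $E$ that enter her preferences.

Schmidt's main result is that an isolating agent with maxmin, variational, or ambiguity-averse smooth preferences mixes only at prices in $B$, and that this bound is sharp in three cases. For maxmin preferences it is sharp at every stake. For variational preferences it is sharp at large stakes if the cost function is strictly convex and twice continuously differentiable with bounded derivative. For smooth preferences it becomes sharp as the stake grows if absolute ambiguity aversion is bounded away from zero.

\subsection{Sequential Mixing Bets}

I keep the bets and change the payment scheme. A \emph{design} consists of prices $r_1,\dots,r_N\in(0,1)$, with $q_k=1-r_k$, and probabilities $\pi_1,\dots,\pi_N>0$, with $\pi_0=1-\sum_{k\ge1}\pi_k\ge0$. A number $K\in\{0,\dots,N\}$ is drawn from $\pi$, independently of $E$, and kept hidden. The agent knows the design. Round $k=1,\dots,N$ has two steps.
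\begin{enumerate}
\item The agent gives her answer $x_k$ to the mixing bet with price $r_k$.
\item She is told whether $K=k$. If so, the experiment ends and this bet is paid. Otherwise the bet is void and the experiment continues.
\end{enumerate}
If $K=0$, no bet is paid. Nothing about $E$ is disclosed during the experiment.

\subsection{Illustration: Two Bets}

Take a maxmin agent with $B=[0.3,0.7]$ and the prices $r_1=0.4$ and $r_2=0.6$. In isolation she mixes in both bets and wins with probability $0.24$. Suppose that she integrates the bets and that a fair coin selects one of them at the end. She now chooses $(0.6,0)$ and $(0,0.6)$, which together win with probability $0.3$ in each state. She never mixes, and she looks like an agent with the single belief $0.5$.

Now use the sequential scheme with $\pi_1=0.2$ and $\pi_2=0.1$. If $x_1=1$, her overall chance of winning is higher on $E$ than on $E^c$ by at least $0.12-0.06$, whatever she plans for round 2. She therefore evaluates her position with the probability $0.3$. As $0.3<r_1$, she gains by lowering $x_1$. In the same way she gains by raising $x_1$ from $0$. Hence she mixes in round 1. In round 2 the first bet is void and offers no hedge, so she mixes again.

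\subsection{Theoretical Results}

The agent may pool the current bet with any of the later ones, and she may be right or wrong about her later answers. She must disregard void bets. Assumptions~\ref{ass:beh} make this precise and include isolation as a special case.

Theorem~\ref{th:main} treats designs in which $\pi_k$ falls fast enough. These exist for every list of prices and can be completed with probability arbitrarily close to one. The agent never mixes outside $B$. A maxmin agent mixes at every price in the interior of $B$. For general preferences, the same is guaranteed at large stakes if and only if the rescaled certainty equivalent converges to the maxmin value.

This condition also weakens Schmidt's conditions for a single bet. It holds for every variational preference (Lemma~\ref{le:var}). For ambiguity-averse smooth preferences it holds if marginal second-order utility is rapidly varying. If the second-order belief has a nondegenerate interval other than $[0,1]$ as its support, rapid variation is necessary even under isolation (Lemma~\ref{le:smooth}).

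The scheme has two costs: it may stop early, and it weakens incentives. Section~\ref{sec:cost} shows that these cannot be avoided. Consider maxmin agents who may hedge naively and who ignore losses up to a fraction $\gamma$ of the stake, and allow the elicitation to fail with probability $\eps$. For $0<\gamma\le\eps\le1/4$, the best error for the endpoints of $B$ over all finite-stage mechanisms lies between
$$\tfrac1{16}\sqrt{\gamma/\eps}\qquad\text{and}\qquad 2\sqrt{\gamma/\eps}.$$
Two questions attain the upper bound. For $\gamma=0$, the best error is $0$ if $\eps>0$ and exactly $1/4$ if $\eps=0$.

\subsection{Related Literature}

Other methods for measuring perceived ambiguity include Baillon et al.\ (2018), Abdellaoui et al.\ (2021), and Bose and Daripa (2022). Random payment is incentive compatible under a monotonicity condition (Azrieli et al., 2018) that an agent who hedges violates. Oechssler and Roomets (2014), Bade (2015), and Kuzmics (2017) explain why such an agent can appear ambiguity neutral. Baillon et al.\ (2022a) estimate that about half of their ambiguity-averse participants integrate their choices, while Aoyama and Hanaki (2025) do not find this effect. Baillon et al.\ (2022b) make the draw before the choices and prove that this can restore incentive compatibility if the agent perceives the risk as preceding the ambiguity. No such perception is required here.

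The closest use of interim disclosure is in Rivera Mora and Strack (2025). They show that random dynamic mechanisms can implement more than static ones when the agent is sophisticated and does not maximize expected utility. The present results do not assume sophistication, and the lower bound comes from naive agents. The distinction between agents who disregard unrealized branches and agents who do not is discussed by Machina (1989). In the literature on scoring imprecise forecasts, Seidenfeld et al.\ (2012) prove an impossibility result for real-valued scores, and Singh et al.\ (2025) avoid it by randomizing over the rule that aggregates the forecaster's priors. Maxmin preferences are known to arise as limits of smooth and variational preferences (Klibanoff et al., 2005; Maccheroni et al., 2006). The idea of reaching this limit through the stake is taken from Schmidt (2019).

Section~\ref{sec:theory} derives the mixing behavior. Section~\ref{sec:cost} gives the two-question design and the lower bound. Section~\ref{sec:robust} covers probability weighting and larger state spaces, and Section~\ref{sec:disc} discusses limitations. The appendix contains all proofs.

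\section{Optimal Mixing without Isolation}\label{sec:theory}

Let $S=\{E,E^c\}$ and $\dE_pf=pf(E)+(1-p)f(E^c)$. Lotteries are evaluated by expected utility, so that at stake $t$ the act $f$ gives the utility profile $tf$.

\begin{assumption}[preferences]\label{ass:pref}
Utility profiles are ranked by a continuous function $U:[0,\infty)^S\to\mathbb R$ with $U(v)=v$ for constant profiles $v$. If $\dE_pf>\dE_pg$ for all $p\in B=[a,b]$, then $U(f)>U(g)$.
\end{assumption}

Neither concavity nor differentiability is assumed. Define the maxmin value, and the distance of the preferences from it, by
$$I(f)=\min_{p\in B}\dE_pf,\qquad \omega(t)=\sup_{f\in[0,1]^S}\Big(\frac{U(tf)}{t}-I(f)\Big).$$
Assumptions~\ref{ass:pref} imply that the difference in parentheses is nonnegative.

In round $k$, the outcomes $0,k,k+1,\dots,N$ of the draw are still possible. A \emph{bracket} is a set $A$ of these outcomes that contains $k$. Suppose that the agent anticipates the answers $y_j$ in the rounds $j>k$. If she pools the outcomes in $A$, the answer $x$ gives her the act
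\begin{equation}\label{eq:fA}
f_A(x)=\frac1{\pi(A)}\Big(\pi_k\,l_{x,r_k}+\sum_{j\in A,\,j>k}\pi_j\,l_{y_j,r_j}\Big),\qquad \pi(A)=\sum_{j\in A}\pi_j.
\end{equation}

\begin{assumption}[behavior]\label{ass:beh}
The answer $x_k$ in each round is \emph{admissible}: there are anticipations $y_j\in[0,1]$, $j>k$, such that no $x\in[0,1]$ satisfies
$$U\big(tf_A(x)\big)>U\big(tf_A(x_k)\big)\quad\text{for all brackets }A.$$
\end{assumption}

An answer that is optimal for one bracket is admissible. The bracket $\{k\}$ describes isolation, and the largest bracket describes full integration. An integrating agent may be naive, in which case she starts the best plan for the remaining rounds and reconsiders it later. She may also be sophisticated and foresee her later answers, as long as these do not depend on void bets. The assumptions further cover agents who maximize a weighted average of the integrated value and the expected isolated value, as in Saito (2015). The elicitor need not know which case applies.

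\begin{definition}[steep design]
A design is \emph{steep} if, for every $k$,
$$m_k:=\min\Big\{\pi_kq_k-\sum_{j>k}\pi_jr_j,\;\;\pi_kr_k-\sum_{j>k}\pi_jq_j\Big\}>0.$$
\end{definition}

For any prices, one obtains a steep design by choosing $\pi_N,\pi_{N-1},\dots,\pi_1$ in turn and rescaling. If their sum is scaled to $\eps$, all $N$ answers are observed with probability at least $1-\eps$.

\subsection{General Preferences}

\begin{theorem}[belief interval]\label{th:main}
Let Assumptions~\ref{ass:pref} hold. In a steep design, every admissible answer at stake $t$ satisfies (i) and (ii).
\begin{enumerate}[label=(\roman*)]
\item If $r_k<a$, then $x_k=1$. If $r_k>b$, then $x_k=0$.
\item If $a+\omega(t)/m_k<r_k<b-\omega(t)/m_k$, then $0<x_k<1$.
\end{enumerate}
Moreover, the following statements are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\omega(t)\to0$ as $t\to\infty$.
\item For every steep design and all sufficiently large $t$, every admissible answer in a round with $a<r_k<b$ mixes.
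\end{enumerate}
\end{theorem}

Under (a), the answers at large stakes show for each price other than $a$ and $b$ whether it lies below, inside, or above $B$. Prices on a grid therefore determine both endpoints up to the mesh of the grid. For $N=1$ and $\pi_1=1$, the admissible answers are the best responses to a single bet. This case, together with the next two lemmas, gives Schmidt's inner bound, its sharpness for maxmin preferences, and its convergence to $B$ at large stakes.

\subsection{Maxmin and Variational Preferences}

Maxmin preferences (Gilboa and Schmeidler, 1989) have $U=I$. Thus $\omega=0$, and the agent mixes at every price in $(a,b)$, whatever the stake. Variational preferences (Maccheroni et al., 2006) have the form
$$U(f)=\inf_p\;\{\dE_pf+c(p)\},$$
where $c$ takes values in $[0,\infty]$ and $\inf c=0$. Here $B$ is the closed convex hull of $\{c<\infty\}$.

\begin{lemma}[variational preferences]\label{le:var}
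Every variational preference satisfies Assumptions~\ref{ass:pref} and $\omega(t)\to0$.
\end{lemma}

The cost function may have kinks, flat parts, or infinite slope at the endpoints of $B$.

\subsection{Smooth Second-Order Preferences}

Ambiguity-averse smooth preferences (Klibanoff et al., 2005) have the form
$$U(f)=\phi^{-1}\Big(\int\phi(\dE_pf)\,d\mu(p)\Big).$$
Let $\phi:[0,\infty)\to\mathbb R$ be strictly increasing, concave, and continuously differentiable, and let $B$ be the convex hull of the support of the probability measure $\mu$. Then Assumptions~\ref{ass:pref} hold. The derivative $\phi'$ is \emph{rapidly varying} (Bingham et al., 1987) if
\begin{equation}\label{eq:rapid}
\lim_{z\to\infty}\frac{\phi'(\lambda z)}{\phi'(z)}=0\quad\text{for every }\lambda>1.
\end{equation}

\begin{lemma}[smooth preferences]\label{le:smooth}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \eqref{eq:rapid} holds, then $\omega(t)\to0$.
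\item Suppose that \eqref{eq:rapid} fails and that $\mu$ has support $[a,b]\ne[0,1]$ with $a<b$. Then there are stakes $t_n\to\infty$ and a fixed interval of positive length at one end of $B$ such that an isolating agent with stake $t_n$ mixes at no price in this interval.
\end{enumerate}
\end{lemma}

Schmidt's condition $-\phi''/\phi'\ge\alpha>0$ implies \eqref{eq:rapid}, because it bounds the ratio by $e^{-\alpha(\lambda-1)z}$. The converse is false. The function $\phi'(z)=\exp(-\log^2(1+z))$ satisfies \eqref{eq:rapid}, although $-\phi''/\phi'\to0$. In contrast, $\phi(z)=\log(1+z)$ falls under part (ii).

\section{The Cost of Hedging}\label{sec:cost}

A steep design with many prices gives very small probabilities to its last rounds. This section reduces the number of rounds to two and shows that the remaining loss of incentives is necessary.

\subsection{Two Questions}

Averaging the bets $l_{x,r}$ over uniform $r$, with $x=1$ for $r<z$ and $x=0$ for $r>z$, gives
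$$Q(z)=\Big(z-\frac{z^2}2,\;\frac{1-z^2}2\Big).$$
As Schmidt (2019) notes, this is the binarized quadratic score (Hossain and Okui, 2013). Adding a payment in one state fixes which state is the better one, as in the comonotonic scoring rules of Kothiyal et al.\ (2011). Put
$$Q_1(z)=\tfrac12Q(z)+\big(\tfrac34,0\big),\qquad Q_2(z)=Q(z)+\big(0,\tfrac12\big).$$
The \emph{two-question design} with $0<\eps\le1/2$ is the sequential scheme with $\pi_1=\eps$ and $\pi_2=\eps/2$ in which the answer $z_k\in[0,1]$ in round $k$ gives the act $Q_k(z_k)$. Both answers are observed with probability $1-\eps$. Brackets and admissibility are defined as before, with $Q_k$ in place of the mixing bets.

To measure the strength of incentives, normalize $t=1$ and let the agent ignore losses up to $\gamma\ge0$. An answer $z_k$ is \emph{$\gamma$-admissible} if, for some anticipations, no $z$ satisfies
$$\dP(K\in A\mid\text{round $k$ is reached})\,\big[U(f_A(z))-U(f_A(z_k))\big]>\gamma\quad\text{for all brackets }A.$$

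\begin{theorem}[two questions]\label{th:two}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for some $p_1,p_2\in[0,1]$, $U(f)=\dE_{p_1}f$ if $f(E)\ge f(E^c)$ and $U(f)=\dE_{p_2}f$ otherwise. Then all $\gamma$-admissible answers in the two-question design satisfy $|z_k-p_k|\le2\sqrt{\gamma/\eps}$ for $k=1,2$.
\item Under Assumptions~\ref{ass:pref}, all admissible answers at stake $t$ satisfy
$$\max\{|z_1-a|,|z_2-b|\}\le2\sqrt{\omega(t)/\eps}.$$
\end{enumerate}
\end{theorem}

For $\gamma=0$, a maxmin agent answers $(a,b)$ and a maxmax agent answers $(b,a)$. The same two questions thus reveal the belief interval under both attitudes. For $\alpha$-maxmin preferences they reveal $p_1$ and $p_2$, which do not in general separate $\alpha$ from $B$.

\subsection{A Lower Bound for All Finite-Stage Mechanisms}

A \emph{mechanism} is a tree of finite depth. A decision node may have any set of actions. A chance node has finitely many successors with known positive probabilities, and its outcome is independent of $E$ and observed by the agent. Each leaf carries an act in $[0,1]^S$ and an estimate $(\hat a,\hat b)$. Ordinary random payment is the case in which chance moves last.

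A plan from node $h$ specifies an action at each decision node from $h$ on. It induces an act by averaging over the chance moves. Let $V_h(B)$ be the largest maxmin value of such an act. I consider mechanisms in which these maxima are attained, as they are in finite trees and in the designs above.

A \emph{naive hedger with tolerance $\gamma$} is a maxmin agent who may use any strategy that moves from each decision node $h$ to a successor $h'$ with $V_{h'}(B)\ge V_h(B)-\gamma$. A mechanism has \emph{error $\Delta$ with failure probability $\eps$} if
$$\dP\big(\max\{|\hat a-a|,|\hat b-b|\}>\Delta\big)\le\eps$$
for every $B=[a,b]$ and every such strategy.

\begin{theorem}[cost of hedging]\label{th:lower}
Let a mechanism have error $\Delta$ with failure probability $\eps$ for naive hedgers with tolerance $\gamma$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps=0$, then $\Delta\ge1/4$. For $\gamma=0$, some mechanism attains this bound.
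\item If $0<\gamma\le\eps\le1/4$, then $\Delta\ge\frac1{16}\sqrt{\gamma/\eps}$.
\end{enumerate}
If maxmin agents instead commit to an arbitrary plan that is optimal at the root, then $\Delta\ge1/4$ for every $\eps<1/2$.
\end{theorem}

In the two-question design the answers of a naive hedger are $\gamma$-admissible: take the largest bracket and the best continuation of her answer. Theorems~\ref{th:two} and~\ref{th:lower} therefore match up to a constant factor. For comparison, an isolating agent can be paid for $Q_1$ or $Q_2$ by a final coin toss. This never stops early and has error at most $\sqrt{8\gamma}$. Protection against hedging thus shrinks incentives by a factor of order $\eps$.

The last statement of Theorem~\ref{th:lower} is a quantitative relative of the negative results of Bade (2015) and Kuzmics (2017). It shows that the requirement to disregard void bets cannot simply be removed.

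\section{Robustness}\label{sec:robust}

\subsection{Probability Weighting}

Schmidt (2019) treats neo-additive weighting analytically and other weighting functions by estimation. Suppose that an act $f$ is valued by $U(t\,W\circ f)$, where $W:[0,1]\to[0,1]$ is continuous and increasing. Lotteries within a bracket are reduced before they are weighted. Let $W$ be continuously differentiable near some $z_0\in(0,1)$, with $W'(z_0)>0$. In the \emph{design of width $h$}, each act $f$ is replaced by $z_0+hf$. In particular, $K=0$ wins with probability $z_0$. This exploits local linearity in probabilities, an idea that goes back to Machina (1982).

\begin{proposition}\label{pr:weight}
Let Assumptions~\ref{ass:pref} hold and fix a steep design with $r_k\notin\{a,b\}$ for all $k$. For every sufficiently small $h>0$ there is $\tau>0$ with the following property. If $\omega(t)<\tau$, every admissible answer in the design of width $h$ has $x_k=1$ for $r_k<a$, $x_k=0$ for $r_k>b$, and $0<x_k<1$ for $a<r_k<b$.
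\end{proposition}

How small $h$ must be depends on $W$, $B$, and the design. No parametric form for $W$ is needed.

\subsection{More than Two States}

Let $S$ be finite and let $B$ be a nonempty compact convex set of probabilities on $S$. Assumptions~\ref{ass:pref} and the definitions of $I$ and $\omega$ carry over unchanged. Lemma~\ref{le:var} and Lemma~\ref{le:smooth}(i) are proved in this generality. A mixing bet on a variable $X\in[0,1]^S$ gives the act $xqX+(1-x)r(1-X)$.

\begin{proposition}\label{pr:states}
Let $0<\eps<1$ and $\delta=1/n$ for an integer $n\ge2$. There are a sequential design of such bets and a number $\tau>0$, both depending only on $S$, $\eps$, and $\delta$, with the following properties. The design is completed with probability at least $1-\eps$. If Assumptions~\ref{ass:pref} and~\ref{ass:beh} hold and $\omega(t)<\tau$, the complete list of answers determines a polytope $\hat B\supset B$ whose points all lie within total variation distance $3\delta$ of $B$.
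\end{proposition}

The design recovers the shape of the whole belief set, including restrictions that the belief intervals of single events do not imply.

\section{Discussion}\label{sec:disc}

Hedging conceals ambiguity when one bet can offset another. In a steep design the earlier bets are void, and the later bets carry too little weight to offset an extreme answer to the current one. This is why mixing again reveals the belief interval.

Three limitations remain. First, whether participants disregard void bets is an empirical question that is not tested here. Second, the large-stake statements require unbounded utility, as do Schmidt's. At a given stake, Theorem~\ref{th:main}(ii) and Theorem~\ref{th:two}(ii) bound the error in terms of $\omega(t)$. Third, the results concern the prices at which the agent mixes. How strongly she mixes can depend on her bracket, so that mixing intensity is no longer a clean measure of ambiguity attitude.

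\appendix
\section*{Appendix: Proofs}

For two states, write $D(f)=f(E)-f(E^c)$. Then $\dE_pf-\dE_{p'}f=(p-p')D(f)$. Hence $I(f)=\dE_af$ if $D(f)\ge0$, and $I(f)=\dE_bf$ if $D(f)\le0$. Direct calculation gives
\begin{equation}\label{eq:basic}
D(l_{x,r})=x-r,\qquad \dE_p\,l_{x,r}=x(p-r)+(1-p)r.
\end{equation}
Under Assumptions~\ref{ass:pref}, for any finite $S$,
\begin{equation}\label{eq:sandwich}
I(f)\le U(tf)/t\le\max_{p\in B}\dE_pf.
\end{equation}
Indeed, for $\eta>0$ the profile $tf+\eta$ is strictly preferred to the constant $tI(f)$, and the constant $t\max_B\dE_pf+\eta$ is strictly preferred to $tf$. Now let $\eta\to0$. It follows that, for $f,g\in[0,1]^S$,
\begin{equation}\label{eq:margin}
I(f)-I(g)>\omega(t)\quad\Longrightarrow\quad U(tf)>U(tg).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For (i) and (ii), fix a round $k$ and arbitrary anticipations.

\emph{Part (i).} Let $r_k<a$ and $x<1$. By \eqref{eq:basic}, for every bracket $A$ and every $p\in B$,
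$$\dE_pf_A(1)-\dE_pf_A(x)=\pi_k(1-x)(p-r_k)/\pi(A)>0.$$
Thus $1$ is strictly better than $x$ in every bracket, and $x$ is not admissible. The case $r_k>b$ is symmetric.

\emph{Part (ii).} Let $a<r_k<b$. Put $x^+=1-m_k/\pi_k$ and $x^-=m_k/\pi_k$. Both lie in $(0,1)$. By \eqref{eq:basic}, $-r_j\le D(l_{y_j,r_j})\le q_j$. For every bracket $A$ we therefore have
\begin{align*}
\pi(A)D(f_A(x))&\ge\pi_kq_k-m_k-\sum_{j>k}\pi_jr_j\ge0&&\text{for }x\ge x^+,\\
\pi(A)D(f_A(x))&\le m_k-\pi_kr_k+\sum_{j>k}\pi_jq_j\le0&&\text{for }x\le x^-.
\end{align*}
So $I=\dE_a$ on the first group of acts and $I=\dE_b$ on the second. As $\pi(A)\le1$,
\begin{equation}\label{eq:gain}
\begin{aligned}
I(f_A(x^+))-I(f_A(1))&=m_k(r_k-a)/\pi(A)\ge m_k(r_k-a),\\
I(f_A(x^-))-I(f_A(0))&=m_k(b-r_k)/\pi(A)\ge m_k(b-r_k).
\end{aligned}
\end{equation}
Under the hypothesis of (ii), both bounds exceed $\omega(t)$. By \eqref{eq:margin}, neither $1$ nor $0$ is admissible. This also shows that (a) implies (b).

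\emph{(b) implies (a).} Suppose that (a) fails. Then there are $\eta\in(0,1)$, stakes $t_n\to\infty$, and acts $f_n\in[0,1]^S$ with $U(t_nf_n)/t_n>I(f_n)+\eta$. By \eqref{eq:sandwich}, $a<b$. After passing to a subsequence and possibly exchanging $E$ and $E^c$, we may assume that $D(f_n)\ge0$. Choose $r\in(a,b)$ with $(r-a)/(1-r)<\eta/2$. Then
$$U(t_nf_n)/t_n>\dE_af_n+\eta>\dE_rf_n+\eta/2.$$

Let $g_n$ maximize $U(t_ng)$ over the compact segment
$$L_n=\{g\in[0,\infty)^S:\dE_rg=\dE_rf_n\}.$$
As $\dE_rg_n\le1$, we have $g_n(E)\le1/r$ and $g_n(E^c)\le1/(1-r)$. Since $f_n\in L_n$, inequality \eqref{eq:sandwich} gives
$$\eta/2<U(t_ng_n)/t_n-\dE_rg_n\le\max\{(b-r)D(g_n),\,-(r-a)D(g_n)\}.$$
The second term of the maximum is at most $(r-a)/(1-r)<\eta/2$. Hence $D(g_n)>\eta/2$. It follows that $g_n(E)>\eta/2$ and
$$0\le g_n(E^c)/g_n(E)\le\rho:=1-r\eta/2<1.$$

Consider a design with two rounds, $r_1=r$, and $\pi_2=\rho\pi_1q_1/r_2$. Then $\pi_2r_2<\pi_1q_1$. Choose $r_2$ so close to $1$ that also $\pi_2q_2<\pi_1r_1$, and choose $\pi_1$ so small that $\pi_1+\pi_2\le1$. This design is steep and does not depend on $n$.

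In round 1 take the bracket $A=\{0,1,2\}$. As the anticipation $y_2$ runs from $1$ to $0$, the ratio of the second coordinate of $f_A(1)$ to the first runs continuously from $0$ to $\rho$. We can therefore choose $y_2$ such that $g_n=\lambda_nf_A(1)$ for some $\lambda_n\ge g_n(E)>\eta/2$. By \eqref{eq:basic}, $\dE_rf_A(x)$ does not depend on $x$. Thus $\lambda_nf_A(x)\in L_n$ for all $x\in[0,1]$, and $x=1$ maximizes $U(\lambda_nt_nf_A(x))$. The answer $1$ is admissible at the stakes $\lambda_nt_n\to\infty$, although $a<r_1<b$. So (b) fails.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:var}]
The function $U$ is $1$-Lipschitz in the supremum norm and equals $v$ at the constant $v$. Further, $U(f)-U(g)\ge\min_{p\in B}\dE_p(f-g)$. This gives Assumptions~\ref{ass:pref}. For $\eta>0$, choose a finite subset $F$ of $\{c<\infty\}$ that is $\eta$-dense in this set for the $\ell_1$ distance. For $f\in[0,1]^S$,
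$$U(tf)/t\le\min_{p\in F}\dE_pf+\max_{p\in F}c(p)/t\le I(f)+\eta+\max_{p\in F}c(p)/t.$$
Hence $\limsup_{t\to\infty}\omega(t)\le\eta$ for every $\eta>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:smooth}]
Note that $\phi'$ is positive and nonincreasing.

\emph{Part (i).} Fix $\eta>0$. By compactness of the support of $\mu$, there is $\kappa>0$ such that every $\ell_1$ ball of radius $\eta$ centered in the support has measure at least $\kappa$. Let $f\in[0,1]^S$ and $v=I(f)$. The minimum defining $v$ is attained on the support, so the event $\{p:\dE_pf\le v+\eta\}$ has measure at least $\kappa$.

Put $z=t(v+2\eta)$ and $z'=t(v+3\eta)$. On this event,
$$\phi(t\dE_pf)-\phi(z')\le\phi(z-t\eta)-\phi(z)\le-t\eta\,\phi'(z).$$
For every $p$, concavity gives $\phi(t\dE_pf)-\phi(z')\le t\phi'(z')$. Thus
$$\int\phi(t\dE_pf)\,d\mu(p)-\phi(z')\le t\big(\phi'(z')-\kappa\eta\,\phi'(z)\big).$$
We have $z\ge2\eta t$ and $z'\ge\lambda z$ for $\lambda=(1+3\eta)/(1+2\eta)$. By \eqref{eq:rapid}, the right side is negative for all large $t$, uniformly in $f$. For these $t$, $\omega(t)\le3\eta$.

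\emph{Part (ii).} By symmetry we may assume that $a>0$. As \eqref{eq:rapid} fails, there are $\theta>1$, $\kappa>0$, and $z_n\to\infty$ with $\phi'(\theta^2z_n)\ge\kappa\phi'(z_n)$. The support assumption gives
$$J=\int_{\{p\le\theta a\}}(p-a)\,d\mu(p)>0.$$
Choose $0<\eta<\min\{\kappa J,b-a\}$ with $1-a\le\theta(1-a-\eta)$, and put $t_n=z_n/(a(1-a-\eta))$.

Let $r\in[a,a+\eta]$ and $q=1-r$. Then $t_nqp\ge z_n$ for $p\ge a$, and $t_nqp\le\theta^2z_n$ for $p\le\theta a$. The weight $w(p)=\phi'(t_nqp)/\phi'(z_n)$ is therefore at most $1$ on $B$ and at least $\kappa$ for $p\le\theta a$. By \eqref{eq:basic}, the derivative of the concave function $x\mapsto\int\phi(t_n\dE_pl_{x,r})\,d\mu(p)$ at $x=1$ is
$$t_n\phi'(z_n)\int(p-r)w(p)\,d\mu(p)\ge t_n\phi'(z_n)(\kappa J-\eta)>0.$$
So $x=1$ is the unique best response at every price in $[a,a+\eta]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
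Both coordinates of $Q(z)$ lie in $[0,1/2]$, so $Q_1(z)$ and $Q_2(z)$ lie in $[0,1]^S$. Further,
\begin{equation}\label{eq:score}
D(Q(z))=z-\tfrac12,\qquad \dE_pQ(z)=\tfrac12(1-p+p^2)-\tfrac12(z-p)^2.
\end{equation}
Thus $D(Q_1(z))\ge1/2$ and $-1\le D(Q_2(z))\le0$. As $\pi_1=2\pi_2$, every act $f_A(z)$ in round 1 has $D\ge0$, whatever the bracket and the anticipation. Every act $f_A(z)$ in round 2 has $D\le0$.

In case (i), all acts in round $k$ are therefore evaluated by $\dE_{p_k}$. Replace $z_k$ by $p_k$. By \eqref{eq:score}, the gain multiplied by the conditional probability of the bracket equals
$$\frac\eps4(z_1-p_1)^2\ \text{ in round 1},\qquad\frac{\eps}{4(1-\eps)}(z_2-p_2)^2\ \text{ in round 2},$$
for every bracket. Hence $\gamma$-admissibility implies $\eps(z_k-p_k)^2/4\le\gamma$.

In case (ii), apply this calculation to $I$, with $(p_1,p_2)=(a,b)$. The gain in $I$ is at least $\eps(z_k-p_k)^2/4$ in every bracket. By \eqref{eq:margin}, this number is at most $\omega(t)$ if $z_k$ is admissible.
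\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use one observation repeatedly. Suppose that two belief intervals differ by more than $2\Delta$ at an endpoint, and that the two agents have permitted strategies that both generate all paths in a set $G$. At the end of each such path, the estimate errs by more than $\Delta$ for at least one of them. Therefore
\begin{equation}\label{eq:pool}
\dP(G)\le2\eps.
\end{equation}

Call the agent with $B=\{p\}$ type $p$, and write $V_h(p)$ for her values. Her preferences are linear, so backward induction gives a strategy $\sigma_p$ that is optimal from every node. Let $f^p_h$ be the act that it induces from $h$, and let $f^p$ be the act at the root. Along the play of $\sigma_p$, the act $f_h^p$ is unchanged at decision nodes and is the average of its successors at chance nodes. In particular, $D(f_h^p)$ is a martingale with values in $[-1,1]$.

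\emph{Step 1: Ambiguous beliefs can imitate type $p$.} Suppose that $D(f^p)\ge0$, and consider $B=[p,1]$. The maxmin value of any act $f$ is at most $\dE_pf$, with equality if $D(f)\ge0$. Let $h$ be a decision node with $D(f_h^p)\ge0$, and let $h'$ be its successor under $\sigma_p$. Then
$$V_h([p,1])\le V_h(p)=\dE_pf_{h'}^p\le V_{h'}([p,1]).$$
The agent $[p,1]$ may thus follow $\sigma_p$ at all such nodes, and take any permitted action elsewhere.

Let $G$ be the set of paths of $\sigma_p$ on which $D(f_h^p)$ never becomes negative. At a chance node with $D\ge0$ some successor has $D\ge0$, so $\dP(G)>0$. Stopping the martingale when it first becomes negative shows that $\dP(G)\ge D(f^p)$. If $D(f^p)\le0$, the symmetric argument applies to $B=[0,p]$. With \eqref{eq:pool} we conclude that
\begin{equation}\label{eq:step1}
2\Delta<\min\{p,1-p\}\quad\Longrightarrow\quad\eps>0\ \text{ and }\ |D(f^p)|\le2\eps.
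\end{equation}
Taking $p=1/2$ proves the bound in (i). The same comparison of values shows that $\sigma_{1/2}$ is optimal at the root for $[1/2,1]$ or for $[0,1/2]$. For committed agents, \eqref{eq:pool} then applies with $\dP(G)=1$ whenever $\Delta<1/4$. This proves the last statement of the theorem.

\emph{Step 2: Nearby types must choose different acts.} Let $\gamma>0$ and $p'-p>2\Delta$. Consider
$$R_h=V_h(p')-\dE_{p'}f_h^p\ge0$$
along the play of $\sigma_p$. It is the average of its successors at chance nodes and does not increase at decision nodes, so it is a supermartingale. If $R_h\le\gamma$ at a decision node, type $p'$ may follow $\sigma_p$ there, because
$$V_{h'}(p')\ge\dE_{p'}f_h^p=V_h(p')-R_h.$$
Let $R$ be the value of $R_h$ at the root. By the maximal inequality, $R_h\le\gamma$ along the whole path with probability at least $1-R/\gamma$. Hence \eqref{eq:pool} gives $R\ge(1-2\eps)\gamma$. Since $\dE_p(f^{p'}-f^p)\le0$, we obtain
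\begin{equation}\label{eq:step2}
(1-2\eps)\gamma\le R=\dE_{p'}(f^{p'}-f^p)\le(p'-p)\big(D(f^{p'})-D(f^p)\big).
\end{equation}

\emph{Step 3: Proof of (ii).} The claim is immediate if $\Delta\ge1/8$. A mechanism with error $0$ also has every positive error, so we may assume that $0<\Delta<1/8$. Choose an integer $n$ with $1/(8\Delta)\le n<1/(4\Delta)$. Divide $[1/4,3/4]$ into $n$ steps of length $1/(2n)>2\Delta$. Summing \eqref{eq:step2} over these steps, and using $\eps\le1/4$ and \eqref{eq:step1}, gives
$$\frac{n\gamma}2\le\frac{D(f^{3/4})-D(f^{1/4})}{2n}\le\frac{2\eps}n.$$
Thus $\gamma\le4\eps/n^2\le256\,\eps\Delta^2$.

\emph{Step 4: The bound in (i) is attained.} Let $\gamma=0$. Offer a single choice among the acts $Q(z)+(1/2,0)$ and $Q(z)+(0,1/2)$ with $z\in[0,1]$. Acts of the first kind have $D\ge0$. By \eqref{eq:score}, the unique best one has $z=a$ and value $(1+a^2)/2$. Acts of the second kind have $D\le0$. The unique best one has $z=b$ and value $(1+(1-b)^2)/2$.

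A choice of the first kind reveals $a$ and implies $b\ge\max\{a,1-a\}\ge1/2$. In this case, set $(\hat a,\hat b)=(z,3/4)$. A choice of the second kind reveals $b$ and implies $a\le1/2$. In this case, set $(\hat a,\hat b)=(1/4,z)$. The error never exceeds $1/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:weight}]
Put $\delta=\min_km_k\min\{|r_k-a|,|r_k-b|\}>0$ and
$$W_h(v)=\frac{W(z_0+hv)-W(z_0)}{hW'(z_0)}.$$
For small $h$ we have $z_0+h\le1$ and $|W_h'-1|\le\delta/3$ on $[0,1]$. Then also $|W_h(v)-v|\le\delta/3$. With $f_A(x)$ as in \eqref{eq:fA}, the pooled act is $z_0+hf_A(x)$. After weighting it becomes
$$F_A(x)=W(z_0)+hW'(z_0)\,W_h\circ f_A(x)\in[0,1]^S.$$

Let $r_k<a$ and $x<1$. Raising $x$ to $1$ changes $f_A$ by $\lambda(q_k,-r_k)$ for some $\lambda>0$. For $p\in B$, the change in $\dE_p(W_h\circ f_A)$ is at least
$$\lambda\big[pq_k(1-\delta/3)-(1-p)r_k(1+\delta/3)\big]\ge\lambda(p-r_k-\delta/3)>0,$$
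where we used $\delta\le a-r_k$. So only $x=1$ is admissible. The case $r_k>b$ is symmetric.

Let $a<r_k<b$. By \eqref{eq:gain} and $|W_h(v)-v|\le\delta/3$, both $I(F_A(x^+))-I(F_A(1))$ and $I(F_A(x^-))-I(F_A(0))$ are at least $\tau:=hW'(z_0)\delta/3$ in every bracket. If $\omega(t)<\tau$, then \eqref{eq:margin} excludes the answers $0$ and $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:states}]
Use one round for each pair $(X,r)$ with $X\in\{0,\delta,\dots,1\}^S$ and $r\in\{\delta,\dots,1-\delta\}$. Choose $\pi_1,\dots,\pi_N$ with sum $\eps$ and $\sum_{j>k}\pi_j\le\delta^2\pi_k/2$ for all $k$. Put $\tau=\delta^2\pi_N/2$.

Consider round $k$ with the pair $(X,r)$. The expectation of the bet under $p$ has slope $\dE_pX-r$ in $x$. As in Theorem~\ref{th:main}(i), $r<I(X)$ forces $x_k=1$. Next, let $r\ge I(X)+\delta$. The answer $x=r$ gives the constant $qr$, and the answer $x=1$ gives $qX$. All later bets take values in $[0,1]$, so in every bracket
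$$I(f_A(r))-I(f_A(1))\ge\frac{\pi_kq\,(r-I(X))-\sum_{j>k}\pi_j}{\pi(A)}\ge\frac{\delta^2\pi_k}2\ge\tau.$$
By \eqref{eq:margin}, $x_k\ne1$.

Let $\hat B$ be the set of probabilities $p$ with $\dE_pX\ge r-\delta$ for all pairs $(X,r)$ that were answered with $1$. Such an answer implies $I(X)>r-\delta$, so $B\subset\hat B$.

Conversely, let $p\in\hat B$ and let $X$ be on the grid. If $I(X)>\delta$, some grid price satisfies $I(X)-\delta\le r<I(X)$. It is answered with $1$, so $\dE_pX\ge I(X)-2\delta$. This inequality is trivial if $I(X)\le\delta$. Rounding an arbitrary $X\in[0,1]^S$ down to the grid gives $\dE_pX\ge I(X)-3\delta$. By the minimax theorem for bilinear functions on compact convex sets,
$$\min_{p'\in B}\;\max_{X\in[0,1]^S}(\dE_{p'}X-\dE_pX)=\max_{X\in[0,1]^S}\big(I(X)-\dE_pX\big)\le3\delta.$$
The inner maximum on the left is the total variation distance between $p'$ and $p$.
\end{proof}

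\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Abdellaoui, M., P. Colo, and B. Hill (2021). Eliciting multiple prior beliefs. HEC Paris working paper.
\item Aoyama, T. and N. Hanaki (2025). Experimental evaluation of random incentive system under ambiguity. ISER Discussion Paper 1236, Osaka University.
\item Azrieli, Y., C. P. Chambers, and P. J. Healy (2018). Incentives in experiments: A theoretical analysis. \emph{Journal of Political Economy} 126, 1472--1503.
\item Bade, S. (2015). Randomization devices and the elicitation of ambiguity-averse preferences. \emph{Journal of Economic Theory} 159, 221--235.
\item Baillon, A., Y. Halevy, and C. Li (2022a). Randomize at your own risk: On the observability of ambiguity aversion. \emph{Econometrica} 90, 1085--1107.
\item Baillon, A., Y. Halevy, and C. Li (2022b). Experimental elicitation of ambiguity attitude using the random incentive system. \emph{Experimental Economics} 25, 1002--1023.
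\item Baillon, A., Z. Huang, A. Selim, and P. P. Wakker (2018). Measuring ambiguity attitudes for all (natural) events. \emph{Econometrica} 86, 1839--1858.
\item Bingham, N. H., C. M. Goldie, and J. L. Teugels (1987). \emph{Regular Variation}. Cambridge University Press.
\item Bose, S. and A. Daripa (2022). Eliciting ambiguous beliefs using constructed ambiguous acts: Alpha-maxmin. \emph{Journal of Mathematical Economics} 103, 102787.
\item Gilboa, I. and D. Schmeidler (1989). Maxmin expected utility with non-unique prior. \emph{Journal of Mathematical Economics} 18, 141--153.
\item Hossain, T. and R. Okui (2013). The binarized scoring rule. \emph{Review of Economic Studies} 80, 984--1001.
\item Klibanoff, P., M. Marinacci, and S. Mukerji (2005). A smooth model of decision making under ambiguity. \emph{Econometrica} 73, 1849--1892.
\item Kothiyal, A., V. Spinu, and P. P. Wakker (2011). Comonotonic proper scoring rules to measure ambiguity and subjective beliefs. \emph{Journal of Multi-Criteria Decision Analysis} 17, 101--113.
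\item Kuzmics, C. (2017). Abraham Wald's complete class theorem and Knightian uncertainty. \emph{Games and Economic Behavior} 104, 666--673.
\item Maccheroni, F., M. Marinacci, and A. Rustichini (2006). Ambiguity aversion, robustness, and the variational representation of preferences. \emph{Econometrica} 74, 1447--1498.
\item Machina, M. J. (1982). ``Expected utility'' analysis without the independence axiom. \emph{Econometrica} 50, 277--323.
\item Machina, M. J. (1989). Dynamic consistency and non-expected utility models of choice under uncertainty. \emph{Journal of Economic Literature} 27, 1622--1668.
\item Oechssler, J. and A. Roomets (2014). Unintended hedging in ambiguity experiments. \emph{Economics Letters} 122, 243--246.
\item Raiffa, H. (1961). Risk, ambiguity, and the Savage axioms: Comment. \emph{Quarterly Journal of Economics} 75, 690--694.
\item Rivera Mora, E. and P. Strack (2025). Information without rents: Mechanism design without expected utility. Cowles Foundation Discussion Paper 2481.
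\item Saito, K. (2015). Preferences for flexibility and randomization under uncertainty. \emph{American Economic Review} 105, 1246--1271.
\item Schmidt, P. (2019). Eliciting ambiguity with mixing bets. arXiv:1902.07447. References are to the revised version.
\item Seidenfeld, T., M. J. Schervish, and J. B. Kadane (2012). Forecasting with imprecise probabilities. \emph{International Journal of Approximate Reasoning} 53, 1248--1261.
\item Singh, A., S. L. Chau, and K. Muandet (2025). Truthful elicitation of imprecise forecasts. arXiv:2503.16395.
\end{list}}

\end{document}
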